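# Hybrid methods for common solutions with set-valued and noisy monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun's strong convergence theorem for common solutions of equilibrium, inclusion and fixed point problems in Hilbert spaces is extended from inverse-strongly monotone and nonexpansive mappings to set-valued monotone operators and continuous pseudo-contractions. We assume that a common solution exists and that the operators satisfy a maximality and a local boundedness condition. Their values may carry unbiased noise with controlled, nonvanishing variance, in which case the space is separable and convergence is almost sure. The method uses one value of each active operator per step and no line search. For control sequences of power type we determine the exact range of convergence. On bounded domains, suitable control sequences give residuals of order $N^{-1/4}$ after $N$ steps, and this order is optimal for noisy values.

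**Keywords:** equilibrium problem; fixed point; monotone operator; pseudo-contraction; stochastic approximation

## 1 Introduction and preliminaries

Sun [1, Theorem 2.1] combined Halpern's iteration [2], three forward-backward steps and the $W$-mappings of [3]. The resulting method converges strongly to a common solution of a generalized equilibrium problem, two monotone inclusions and countably many fixed point problems. It requires inverse-strongly monotone forward operators, nonexpansive mappings and exact values. The control conditions for such methods, and for their viscosity versions [4], have been relaxed considerably by Aoyama and Kohsaka [5] and recently by Sulaver [6]. These results rely on operator steps that do not increase the distance to a solution.

Methods for larger classes of operators use Lipschitz continuity [7–10], a line search for continuous single-valued operators [11], or resolvents of the forward operators [12]. Bruck's regularization [13] treats one set-valued monotone operator explicitly. It cannot simply be applied to a sum, because a zero of a sum of monotone operators need not be a common zero. Remark 2.2 shows that Sun's method fails for a linear monotone operator, whatever the control sequences are.

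We show that this obstruction disappears if a constraint stores its previous output. Theorem 2.1 contains Sun's theorem. It also covers set-valued and discontinuous forward operators that are admissible in the sense defined below, continuous pseudo-contractions that are bounded on bounded sets or defined everywhere, and noisy values satisfying (2.4). To our knowledge, strong convergence to a common solution with one value of each operator per step has not been obtained in this generality. The variable weights and the coupled system of [6] are not considered here.

Several ingredients come from earlier work. A forward-backward step that mixes its input with its previous output was used for cocoercive operators in projective splitting by Johnstone and Eckstein [14]. Normalized steps are as in [15], comparison with a proximal point is as in [16], and identity (2.5) is a form of the descent estimate in [6, Theorem 3.1]. Our lower bound uses a rarely informative oracle, an idea from [17].

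The rest of this section collects the tools. Section 2 contains the convergence theorem, its sharpness and the rates. Section 3 treats variational inequalities, equilibrium problems and pseudo-contractions.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. We write $F(S)$ for the fixed point set of $S$, and $J_r^M=(I+rM)^{-1}$ for the resolvent of a maximal monotone operator $M$. Standard facts on monotone operators can be found in [18]. A mapping $A:C\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a *pseudo-contraction* if $I-S$ is monotone. If $S$ is nonexpansive, then $I-S$ is $\frac12$-inverse-strongly monotone. For every $S:C\to C$ we have $(I-S+N_C)^{-1}(0)=F(S)$.

For a bifunction $F:C\times C\to\mathbb R$, let $EP(F,A)$ be the set of $x\in C$ such that $F(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The usual conditions on $F$ are, for $x,y,z\in C$:

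- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** [19] *Let $F$ satisfy* (A1)–(A4). *Put $M_Fx=\{w\in H:F(x,y)\ge\langle w,y-x\rangle,\ \forall y\in C\}$ for $x\in C$, and $M_Fx=\emptyset$ otherwise. Then $M_F$ is maximal monotone, and $J_r^{M_F}x$ is the unique $z\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

Since $EP(F,A)=(A+M_F)^{-1}(0)$, equilibrium problems need no separate treatment.

We call a pair $(A,M)$ of set-valued operators *admissible* if:

- $M$ is maximal monotone, $A$ is monotone, and $\operatorname{Dom}M\subset C\subset\operatorname{Dom}A$;
- $A+M$ is maximal monotone;
- $A$ is bounded on bounded subsets of $C$, or $C\subset\operatorname{int}\operatorname{Dom}A$.

**Lemma 1.2** *Let $M$ be maximal monotone with $\operatorname{Dom}M\subset C$. Then $(A,M)$ is admissible in each of the following cases:*

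1. *$A$ is maximal monotone and $C\subset\operatorname{int}\operatorname{Dom}A$;*
2. *$M=N_C$, $A:C\to H$ is continuous and monotone, and either $A$ is bounded on bounded sets or $C=H$;*
3. *$A:C\to H$ is monotone and Lipschitz.*

*Proof* Only the maximality of $A+M$ is in question. In the first two cases it is given by [20, Theorems 1 and 3]. In the third, for small $r>0$ and every $w\in H$, the mapping $x\mapsto J_r^M(w-rAx)$ is a contraction of $C$. Hence $I+r(A+M)$ is surjective, and Minty's theorem applies. □

The first case imposes no growth or continuity condition on $A$.

The *residual* of an admissible pair is $\varrho(x)=\|x-J_1^{A+M}x\|$. It is $1$-Lipschitz, and $\varrho(y)\le\|w\|$ whenever $w\in(A+M)y$. By the demiclosedness principle, $x_n\rightharpoonup q$ and $\varrho(x_n)\to0$ imply $0\in(A+M)q$.

**Lemma 1.3** *Let $(A,M)$ be admissible, $p\in C$, $a^*\in Ap$ and $R>0$. There is a constant $K$ such that*
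$$\|a\|\le K\big(1+\langle a-a^*,y-p\rangle\big)\quad\text{whenever }y\in C,\ \|y-p\|\le R,\ a\in Ay.$$

*Proof* The inner product is nonnegative, so the claim is clear if $A$ is bounded on bounded subsets of $C$. Otherwise $p\in\operatorname{int}\operatorname{Dom}A$, and a monotone operator is locally bounded at such a point [21]. Thus there are $\eta,L>0$ such that $Az$ is nonempty and bounded by $L$ for $\|z-p\|\le\eta$. For $a\ne0$, monotonicity at $y$ and $z=p+\eta a/\|a\|$ gives
$$\eta\|a\|\le\langle a,y-p\rangle+L(R+\eta)\le\langle a-a^*,y-p\rangle+R\|a^*\|+L(R+\eta).\qquad\square$$

The next lemma is a variant of a standard one [22].

**Lemma 1.4** *Suppose that $s_{n+1}\le(1-t_n)s_n+t_nb_n+c_n$ for all large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum c_n$ converges. Then $\limsup s_n\le\limsup b_n$.*

*Proof* Let $B>\limsup b_n$ and $s_n'=s_n+\sum_{i\ge n}c_i$. For large $n$ we have $b_n+\sum_{i\ge n}c_i\le B$, and hence $s'_{n+1}-B\le(1-t_n)(s_n'-B)$. Therefore $\limsup s_n=\limsup s_n'\le B$. □

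**Lemma 1.5** *Let $(A,M)$ be admissible with $A$ $\delta$-inverse-strongly monotone. Let $0\in(A+M)p$, $v\in C$, $r>0$ and $y=J_r^M(v-rAv)$. Then*
$$\|y-p\|^2\le\|v-p\|^2-\Big(1-\frac r{2\delta}\Big)\|y-v\|^2,\qquad\varrho(y)\le\Big(\frac1r+\frac1\delta\Big)\|y-v\|.$$

*Proof* Monotonicity of $M$ gives $\langle y-v,y-p\rangle+r\langle Av-Ap,y-p\rangle\le0$. Moreover,
$$\langle Av-Ap,y-p\rangle\ge\delta\|Av-Ap\|^2-\|Av-Ap\|\|y-v\|\ge-\frac{\|y-v\|^2}{4\delta}.$$
This proves the first estimate. The second follows from $(v-y)/r+Ay-Av\in(A+M)y$. □

**Lemma 1.6** *Let $(A,M)$ be admissible, $y,v\in C$, $a\in Ay$, $\xi\in H$ and $\gamma,h>0$. Put*
$$y^+=J^M_{h/(1+\gamma)}\Big(\frac{y+\gamma v-h(a+\xi)}{1+\gamma}\Big).$$
*Then, for all $z\in\operatorname{Dom}M$, $b\in Az$ and $\mu\in Mz$,*
$$\begin{aligned}&\|y^+-z\|^2-\|y-z\|^2+\tfrac12\|y^+-y\|^2+2\langle\gamma(y^+-v)+h(b+\mu),y^+-z\rangle+2h\langle a-b,y-z\rangle\\&\qquad\le-2h\langle\xi,y-z\rangle+4h^2\big(\|a+\xi\|^2+\|b\|^2\big).\end{aligned}\tag{1.1}$$

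*Proof* We have $y-y^++\gamma(v-y^+)-h(a+\xi)\in hMy^+$. By monotonicity of $M$,
$$\langle y^+-y,y^+-z\rangle+\langle\gamma(y^+-v)+h(b+\mu),y^+-z\rangle+h\langle a+\xi-b,y^+-z\rangle\le0.$$
Multiply by $2$ and expand the first term into squares. In the last term write $y^+-z=(y-z)+(y^+-y)$ and use
$$2h\langle a+\xi-b,y^+-y\rangle\ge-2h^2\|a+\xi-b\|^2-\tfrac12\|y^+-y\|^2.\qquad\square$$

## 2 Main results

Fix $m\ge1$. The constraints with $j\le m$ are inclusions given by admissible pairs $(A_j,M_j)$. Those with $j>m$ are fixed point problems for mappings $S_j:C\to C$, and for them we put $A_j=I-S_j$ and $M_j=N_C$. A set $\Lambda\subset\mathbb N$ lists the constraints that store a vector. We assume the following.

- If $j\notin\Lambda$ and $j\le m$, then $A_j$ is $\delta_j$-inverse-strongly monotone.
- If $j\notin\Lambda$ and $j>m$, then $S_j$ is nonexpansive.
- If $j\in\Lambda$ and $j>m$, then $S_j$ is a continuous pseudo-contraction, and either it is bounded on bounded sets or $C=H$.

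Nothing beyond admissibility is required when $j\in\Lambda$ and $j\le m$. By Lemma 1.2 all the pairs are admissible. Let $\varrho_j$ be their residuals, and put
$$\Omega=\bigcap_{j\le m}(A_j+M_j)^{-1}(0)\cap\bigcap_{j>m}F(S_j).$$
This set is closed and convex.

Let $f:C\to C$ be a contraction with constant $k\in[0,1)$. Let $\alpha_n,\gamma_n>0$ and $\beta_n\ge0$ satisfy $\alpha_n+\beta_n+\gamma_n=1$. Let $\sigma_j\in(0,1)$ for $j>m$, and let the integers $d_n>m$ be nondecreasing with $d_n\to\infty$.

Start from $x_1\in C$, with $y_j^1=x_1$ for $j\in\Lambda$. At step $n$, each constraint $j\le d_n$ receives an input $v_j^n$ and returns
$$y_j^{n+1}=J^{M_j}_{r_j^n}\big(v_j^n-r_j^nA_jv_j^n\big)\qquad\text{if }j\notin\Lambda,\tag{2.1}$$
$$y_j^{n+1}=J^{M_j}_{h_j^n/(1+\gamma_n)}\Big(\frac{y_j^n+\gamma_nv_j^n-h_j^n(a_j^n+\xi_j^n)}{1+\gamma_n}\Big)\qquad\text{if }j\in\Lambda.\tag{2.2}$$
In (2.1) we take $r_j^n=1$ for $j>m$, so that the output is $S_jv_j^n$. In (2.2), $a_j^n$ is any element of $A_jy_j^n$, the vector $\xi_j^n$ is the noise in its evaluation, and $h_j^n=\gamma_n/\nu_j^n$ with a scale $\nu_j^n$ described below. Stored vectors with $j>d_n$ are left unchanged. The inputs and the next iterate are
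$$\begin{cases}v_1^n=x_n,\qquad v_j^n=y_{j-1}^{n+1}\quad(j=2,\dots,m),\qquad U^n_{d_n+1}=y_m^{n+1},\\[2pt] v_j^n=U_{j+1}^n,\qquad U_j^n=\sigma_jy_j^{n+1}+(1-\sigma_j)y_m^{n+1}\quad(j=d_n,\dots,m+1),\\[2pt] x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_{m+1}^n.\end{cases}\tag{2.3}$$
All these points lie in $C$.

In the *exact case*, $\xi_j^n=0$ and $\nu_j^n=\max\{1,\|a_j^n\|\}$.

In the *noisy case*, $H$ is separable, and $x_1$ and the control parameters are deterministic. There is a filtration $\{\mathcal F_n\}$ such that $x_n,y_j^n,a_j^n,\nu_j^n$ are $\mathcal F_n$-measurable and $\xi_j^n$ is $\mathcal F_{n+1}$-measurable. We require
$$\mathbb E[\xi_j^n|\mathcal F_n]=0,\qquad\mathbb E\big[\|a_j^n+\xi_j^n\|^2\big|\mathcal F_n\big]\le G^2(\nu_j^n)^2,\qquad1\le\nu_j^n\le\phi_j(\|y_j^n\|)(1+\|a_j^n\|),\tag{2.4}$$
for some constant $G$ and some nondecreasing real functions $\phi_j$. The method does not use $G$. The exact case satisfies (2.4) with $G=1$ and $\phi_j=1$.

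**Theorem 2.1** *In the setting above, let $\Omega\ne\emptyset$ and assume:*

(a) *$0<\inf_nr_j^n\le\sup_nr_j^n<2\delta_j$ for $j\le m$, $j\notin\Lambda$, and there is $l<1$ with $\sigma_j\le l$ for $j>m$, $j\in\Lambda$;*

(b) *$\sum\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$;*

(c) *if $\Lambda\neq\emptyset$, then either $\sum\gamma_n^2<\infty$, or the values are exact and $\gamma_n^2/\alpha_n\to0$.*

*Then $\{x_n\}$ and each stored sequence $\{y_j^n\}$, $j\in\Lambda$, converge strongly to the unique point $p$ with $p=P_\Omega f(p)$. In the noisy case this holds almost surely.*

*Proof* The point $p$ exists and is unique because $P_\Omega f$ is a contraction. Choose $a_j^*\in A_jp$ with $-a_j^*\in M_jp$, taking $a_j^*=0$ for $j>m$. Put $\omega_j=\pi_j=1$ for $j\le m$, and
$$\omega_j=\sigma_{m+1}\cdots\sigma_j,\qquad\pi_j=(1-\sigma_j)\omega_j\qquad(j>m).$$
For $j>m$ we have $\pi_j\le\omega_{j-1}-\omega_j$, so $\sum\pi_j\le m+1$. By (a), $\omega_j/\pi_j$ is bounded on $\Lambda$, and hence $\sum_{j\in\Lambda}\omega_j<\infty$.

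Let $\Lambda_n=\{j\in\Lambda:j\le d_n\}$ and $g_j^n=\langle a_j^n-a_j^*,y_j^n-p\rangle\ge0$. Define
$$\begin{aligned}V_n&=\|x_n-p\|^2+\sum_{j\in\Lambda}\omega_j\|y_j^n-p\|^2,\\ D_n&=\gamma_n\sum_{j\le d_n}\pi_j\|y_j^{n+1}-x_n\|^2+\sum_{j\in\Lambda_n}\omega_j\big(\|y_j^{n+1}-y_j^n\|^2+h_j^ng_j^n\big),\\ \epsilon_n&=\sum_{j\in\Lambda_n}\omega_j\big(\gamma_n^2+\|h_j^n(a_j^n+\xi_j^n)\|^2\big),\qquad\zeta_n=-2\sum_{j\in\Lambda_n}\omega_jh_j^n\langle\xi_j^n,y_j^n-p\rangle.\end{aligned}$$
The letter $K$ denotes constants independent of $n$, which may change from line to line.

*Step 1. An inequality for $V_n$.* For $j>m$ put $\Phi_j=\|U_j^n-p\|^2-\|y_m^{n+1}-p\|^2$. Then $\Phi_{d_n+1}=0$, and (2.3) gives
$$\Phi_j=\sigma_j\Phi_{j+1}+\sigma_j\big(\|y_j^{n+1}-p\|^2-\|v_j^n-p\|^2\big)-\sigma_j(1-\sigma_j)\|y_j^{n+1}-y_m^{n+1}\|^2.$$
Multiply by $\omega_{j-1}$, sum over $m<j\le d_n$, and add the telescoping sum over $j\le m$. This yields
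$$\begin{aligned}\|U_{m+1}^n-p\|^2-\|x_n-p\|^2={}&\sum_{j\le d_n}\omega_j\big(\|y_j^{n+1}-p\|^2-\|v_j^n-p\|^2\big)\\&-\sum_{m<j\le d_n}\pi_j\|y_j^{n+1}-y_m^{n+1}\|^2.\end{aligned}\tag{2.5}$$

Consider the differences in the first sum. For $j\notin\Lambda$ they are nonpositive. If also $j\le m$, Lemma 1.5 and (a) bound them by $-\kappa_0\|y_j^{n+1}-v_j^n\|^2$ with a fixed $\kappa_0>0$. For $j\in\Lambda_n$ we apply (1.1) with $z=p$ and $b=-\mu=a_j^*$. Omitting indices and writing $y^+=y_j^{n+1}$, we obtain
$$\begin{aligned}&\gamma\big(\|y^+-p\|^2-\|v-p\|^2\big)+\|y^+-p\|^2-\|y-p\|^2\\&\quad\le-\gamma\|y^+-v\|^2-\tfrac12\|y^+-y\|^2-2hg-2h\langle\xi,y-p\rangle+4\|h(a+\xi)\|^2+4\gamma^2\|a^*\|^2.\end{aligned}\tag{2.6}$$

Next put
$$q_n=\min\Big\{\frac{\|f(p)-p\|^2}{1-k},\ 2\langle f(p)-p,x_{n+1}-p\rangle\Big\}.$$
We claim that
$$\|x_{n+1}-p\|^2\le(k\alpha_n+\beta_n)\|x_n-p\|^2+\gamma_n\|U_{m+1}^n-p\|^2+\alpha_nq_n.\tag{2.7}$$
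For the first entry of the minimum, use convexity and $\|f(x_n)-p\|^2\le k\|x_n-p\|^2+\|f(p)-p\|^2/(1-k)$. For the second, use $\|w+w'\|^2\le\|w\|^2+2\langle w',w+w'\rangle$ with $w'=\alpha_n(f(p)-p)$, and then convexity.

For $j\le m$ we have $\|y_j^{n+1}-x_n\|^2\le m\sum_{i\le m}\|y_i^{n+1}-v_i^n\|^2$. For $j>m$ we have
$$\|y_j^{n+1}-x_n\|^2\le2\|y_j^{n+1}-y_m^{n+1}\|^2+2\|y_m^{n+1}-x_n\|^2.$$
Since $\sum\pi_j<\infty$, the negative terms obtained on combining (2.5)–(2.7) therefore dominate a fixed multiple of $D_n$. Thus there are deterministic $\kappa,K>0$ such that, for all $n$,
$$V_{n+1}\le V_n-(1-k)\alpha_n\|x_n-p\|^2-\kappa D_n+\alpha_nq_n+K\epsilon_n+\zeta_n.\tag{2.8}$$

For $j\in\Lambda_n$, write $y_j^n-p=(y_j^n-y_j^{n+1})+(y_j^{n+1}-x_n)+(x_n-p)$. For the other $j\in\Lambda$ we have $y_j^n=x_1$. Hence
$$V_n\le K\big(\|x_n-p\|^2+D_n/\gamma_n\big)+\tau_n,\qquad\tau_n=\|x_1-p\|^2\sum_{j\in\Lambda\setminus\Lambda_n}\omega_j\to0.$$
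Since $\alpha_n/\gamma_n\to0$, there are deterministic $\lambda\in(0,1]$ and $n_0$ with
$$V_{n+1}\le(1-\lambda\alpha_n)V_n-\frac\kappa2D_n+\alpha_n(q_n+\tau_n)+K\epsilon_n+\zeta_n,\qquad n\ge n_0.\tag{2.9}$$

*Step 2. The error terms and boundedness.* For $j\in\Lambda_n$ put
$$z_j^n=J_1^{A_j+M_j}x_n,\qquad\zeta_j^n=-2h_j^n\langle\xi_j^n,y_j^n-z_j^n\rangle.$$
Note that $\|z_j^n-p\|\le\|x_n-p\|$. Call a real sequence *negligible* if it has the form $o(\alpha_n)+c_n$ with $\sum c_n$ convergent. Such sequences form a vector space. We show that, almost surely, $\{\epsilon_n\}$, $\{\zeta_n\}$ and all $\{\zeta_j^n\}_n$ are negligible.

There is nothing to prove if $\Lambda=\emptyset$. In the exact case $\zeta_n=\zeta_j^n=0$ and $\epsilon_n\le K\gamma_n^2$, so (c) applies. In the noisy case, (2.4) and the Cauchy–Schwarz inequality give
$$\mathbb E\epsilon_n\le K\gamma_n^2,\qquad\mathbb E\zeta_n^2\le K\gamma_n^2\,\mathbb EV_n,\qquad\mathbb E(\zeta_j^n)^2\le K_j\gamma_n^2\,\mathbb EV_n.\tag{2.10}$$
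The numbers $q_n$ are bounded above by a constant. By (2.8), (2.10) and induction, every $V_n$ is integrable, and so $\zeta_n$ and $\zeta_j^n$ are square integrable martingale differences. Taking expectations in (2.9) and using Lemma 1.4, we get $\sup_n\mathbb EV_n<\infty$. Since $\sum\gamma_n^2<\infty$, the partial sums of $\sum\zeta_n$ and $\sum_n\zeta_j^n$ are $L^2$-bounded martingales and converge almost surely. Also $\sum\epsilon_n<\infty$ almost surely.

From now on fix a sample path on which these countably many sequences are negligible. By (2.9) and Lemma 1.4, $\{V_n\}$ is bounded. Constants may now depend on the path and on $j$.

*Step 3. The residuals.* Fix $j$ and consider those $n$ with $d_n\ge j$. From (2.3) and the definition of $D_n$,
$$\gamma_n\big(\|y_j^{n+1}-x_n\|^2+\|v_j^n-x_n\|^2+\|U_{m+1}^n-x_n\|^2\big)\le KD_n.\tag{2.11}$$
With $\Delta_n=D_n+\epsilon_n+\alpha_n^2/\gamma_n$, it follows that
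$$\|x_{n+1}-x_n\|\le K\big(\alpha_n+\sqrt{\gamma_nD_n}\big)\le K\sqrt{\gamma_n\Delta_n}.\tag{2.12}$$
If $j\notin\Lambda$, then Lemma 1.5, (a) and (2.11) give
$$\gamma_n\varrho_j(x_n)^2\le KD_n.\tag{2.13}$$

Let $j\in\Lambda$, and omit the index $j$. Write $x_n-z^n=b_n+\mu_n$ with $b_n\in Az^n$ and $\mu_n\in Mz^n$. Monotonicity of $M$ gives
$$\langle b_n-a^*,z^n-p\rangle\le\langle x_n-z^n,z^n-p\rangle\le K,$$
so $\{b_n\}$ is bounded by Lemma 1.3. The sequences $e_n=\|y^n-z^n\|$ and $t_n=\|y^{n+1}-z^n\|$ are bounded as well. Observe that
$$\langle b_n+\mu_n,y^{n+1}-z^n\rangle\ge t_n^2-t_n\|y^{n+1}-x_n\|.$$
Apply (1.1) with $z=z^n$. Using the monotonicity of $A$, the bound $h^n\le\gamma_n$ and (2.11), we find
$$t_n^2-e_n^2+2h^nt_n^2\le Kt_n\sqrt{\gamma_nD_n}+K\epsilon_n+\zeta^n.$$
The resolvent is nonexpansive, so $e_{n+1}\le t_n+\|x_{n+1}-x_n\|$. With (2.12) this gives
$$e_{n+1}^2-e_n^2+2h^nt_n^2\le Kt_n\sqrt{\gamma_n\Delta_n}+K\Delta_n+\zeta^n.\tag{2.14}$$

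By (2.4) and Lemma 1.3, $\gamma_n=h^n\nu^n\le Kh^n(1+g^n)$. Since $t_n$ is bounded and $h^ng^n\le KD_n$, there is $\eta>0$ such that
$$h^nt_n^2\ge\eta\gamma_nt_n^2-KD_n.$$
Insert this in (2.14), and bound the first term on its right side by $\eta\gamma_nt_n^2+K\Delta_n$. As $\varrho_j(x_n)\le t_n+\|y^{n+1}-x_n\|$, we conclude from (2.11) that
$$\gamma_n\varrho_j(x_n)^2\le\frac2\eta\big(e_n^2-e_{n+1}^2+\zeta_j^n\big)+K\Delta_n.\tag{2.15}$$

*Step 4. Convergence.* Fix $\varepsilon>0$. There is an integer $L$ such that
$$2\langle f(p)-p,x_n-p\rangle\le\varepsilon+LR_n\quad\text{for all }n,\qquad\text{where }R_n=\sum_{j\le L}\varrho_j(x_n)^2.\tag{2.16}$$
Indeed, suppose that for each $L$ some $x_{n_L}$ violates this inequality. The left side is bounded, so $\varrho_j(x_{n_L})\to0$ as $L\to\infty$ for every $j$. A weak cluster point $q$ of $\{x_{n_L}\}$ then lies in $\Omega$ and satisfies $2\langle f(p)-p,q-p\rangle\ge\varepsilon$. This contradicts $p=P_\Omega f(p)$.

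Sum (2.13) and (2.15) over $j\le L$, and note that $\alpha_n^2/\gamma_n=o(\alpha_n)$. For large $n$ we obtain
$$\gamma_nR_n\le Q_n-Q_{n+1}+K_1D_n+c_n,\tag{2.17}$$
where $0\le Q_n\le K_1$ and $\{c_n\}$ is negligible. Choose $\theta>0$ with $\theta K_1\le\min\{\varepsilon,\kappa/4\}$. For large $n$ we have $L\alpha_n\le\theta\gamma_n$. Therefore (2.16), the first inequality in (2.12) and Young's inequality give
$$\alpha_nq_n\le\varepsilon\alpha_n+\theta\gamma_nR_n+\frac\kappa4D_n+K\alpha_n^2.$$
Substitute this and (2.17) in (2.9). The terms containing $D_n$ have a nonpositive sum, and $\alpha_n\to0$. Hence, for large $n$,
$$V_{n+1}+\theta Q_{n+1}\le(1-\lambda\alpha_n)(V_n+\theta Q_n)+2\varepsilon\alpha_n+c_n',$$
with $\{c_n'\}$ negligible. Lemma 1.4 gives $\limsup V_n\le2\varepsilon/\lambda$. Since $\lambda$ does not depend on $\varepsilon$, we have $V_n\to0$. □

**Remark 2.2** Take $m=3$, $M_1=M_F$, $\Lambda=\emptyset$, $d_n=n+3$ and $f\equiv u$. After renumbering the operators, (2.1) and (2.3) are exactly the method of [1]. Sun's assumptions give $\liminf\gamma_n>0$ and imply (a)–(c), so [1, Theorem 2.1] follows. This case is close to [5, 6]. The main new content of Theorem 2.1 is the case $\Lambda\ne\emptyset$.

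Step (2.1) cannot replace (2.2) for merely monotone operators. Let $H=C=\mathbb R^2$, $m=2$ and $S_j=I$. Let $A_1$ be the rotation by $\pi/2$, and let $M_1=0$, $A_2=0$ and $M_2=N_{\mathbb R\times\{0\}}$. Then $\Omega=\{0\}$. If only (2.1) is used and $f\equiv x_1=(1,0)$, then $x_n=(1,0)$ for all $n$, for every choice of the control sequences.

We next show that (b) and (c) are sharp for sequences of power type.

**Theorem 2.3** *Let $\alpha_n=\frac12n^{-s}$ and $\gamma_n=\frac12n^{-t}$ with $s,t\ge0$. The conclusion of Theorem 2.1 holds for all data satisfying $\Omega\neq\emptyset$ and* (a)

1. *in the exact case if and only if $t<s\le1$ and $s<2t$;*
2. *in the noisy case if and only if $\frac12<t<s\le1$.*

*Proof* Sufficiency follows from Theorem 2.1. In the counterexamples $m=1$, $S_j=I$ and $\Lambda\subset\{1\}$, so $U_2^n=y_1^{n+1}$. We omit the index $1$ from $y,a,\xi,\nu$. The first two examples have $\Lambda=\emptyset$ and serve for both cases.

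Suppose $s>1$. Take $H=C=\mathbb R$, $A_1=M_1=0$, $f\equiv0$ and $x_1=1$. Then $x_{n+1}=(1-\alpha_n)x_n$ has a positive limit, whereas $p=0$.

Suppose $s\le t$. Take $H=C=\mathbb R$, $A_1=0$, $M_1=N_{\{0\}}$ and $f\equiv x_1=1$. Then $x_{n+1}=\alpha_n+\beta_nx_n$. Since $\alpha_n\ge\gamma_n$, induction gives $x_n\ge\frac12$, whereas $p=0$.

Suppose $s\ge2t$, in the exact case. Take $H=C=\ell^2$ with unit vectors $\mathbf e_i$, and put $\varphi(x)=\sup_i\langle x,\mathbf e_i\rangle$. This function is convex, Lipschitz and nonnegative. Let $A_1=\partial\varphi$, $M_1=0$, $\Lambda=\{1\}$ and $f\equiv x_1=0$, so that $p=0$. Inductively, $x_n$ and $y^n$ have nonpositive coordinates, which vanish from the $n$th on, and we may choose $a^n=\mathbf e_n\in\partial\varphi(y^n)$. Then $w_n=x_n+y^n$ satisfies $w_{n+1}=(1-\alpha_n)x_n+y^n-\gamma_n\mathbf e_n$. Since $\gamma_n^2\ge\alpha_n/2$,
$$\|w_{n+1}\|^2\ge(1-\alpha_n)^2\|w_n\|^2+\gamma_n^2\ge\|w_n\|^2+\alpha_n\big(\tfrac12-2\|w_n\|^2\big).$$
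Thus $\|w_n\|$ strictly increases whenever it is below $\frac12$, and it cannot tend to $0$.

Suppose $t\le\frac12$, in the noisy case. Take $H=C=\mathbb R$, $A_1=M_1=0$, $\Lambda=\{1\}$ and $\nu^n=1$. Let the $\xi^n$ be independent, equal to each of $\pm1/\gamma_n$ with probability $\gamma_n^2/2$, and zero otherwise. Then (2.4) holds. By the Borel–Cantelli lemma, almost surely $|\gamma_n\xi^n|=1$ infinitely often. But $\gamma_n\xi^n=y^n-y^{n+1}+\gamma_n(x_n-y^{n+1})$ would tend to $0$ if the conclusion held. □

The inequalities used for Theorem 2.1 also give a rate.

**Theorem 2.4** *Let $C$ be bounded, let $\Omega\ne\emptyset$, and assume* (a) *and $\alpha_n\le\gamma_n$. For each $j$ there is a constant $K_j$ such that, whenever $d_N\ge j$ and $N'\ge N$,*
$$\sum_{n=N}^{N'}\gamma_n\,\mathbb E\varrho_j(x_n)^2\le K_j\Big(1+\sum_{n=N}^{N'}(\alpha_n+\gamma_n^2)\Big).\tag{2.18}$$
*If $\nu_i^n=1$ and $A_i$ is bounded by $G$ on $C$ for all $i\in\Lambda$, then $K_j$ depends only on $j$, $m$, $G$, the diameter of $C$, the weights $\sigma_i$ and the constants in* (a).

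*Proof* Inequality (2.8) did not use (b) or (c). Step 3 used them only through the boundedness of the iterates. Since $C$ is bounded, (2.8), (2.13) and (2.15) hold with deterministic constants, and $V_n$, $q_n$ and $e_n$ are uniformly bounded. The terms $\zeta_n$ and $\zeta_j^n$ have mean zero.

Summing the expectation of (2.8) bounds $\sum_{n=N}^{N'}\mathbb ED_n$ by an expression of the form of the right side of (2.18). The same holds for $\sum\mathbb E\Delta_n$, because $\mathbb E\epsilon_n\le K\gamma_n^2$ and $\alpha_n^2/\gamma_n\le\alpha_n$. Now sum the expectation of (2.13) or (2.15).

Under the additional assumption, $\|a_i^*\|\le G$ for $i\in\Lambda$, $\|b_n\|\le G$, and we may take $\eta=1$. Lemma 1.3 is then not needed, and the remaining constants depend only on the listed quantities. □

Take $\alpha_n=1/(4n)$ and $\gamma_n=1/(2\sqrt n)$, and draw $\hat x_N$ uniformly from $x_N,\dots,x_{2N-1}$. Then (2.18) gives
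$$\big(\mathbb E\varrho_j(\hat x_N)^2\big)^{1/2}=O(N^{-1/4}).\tag{2.19}$$
This choice lies just outside (c). With $\gamma_n=1/(2\sqrt n\log(n+2))$, Theorem 2.1 applies as well, and (2.19) holds with an extra factor $\sqrt{\log N}$.

For a single Lipschitz convex function on a bounded set, noisy subgradients give residuals of order $N^{-1/2}$ up to logarithms [23]. For two constraints, however, (2.19) cannot be improved, even for the operators allowed in [1].

**Theorem 2.5** *Let $H=\ell^2\times\mathbb R$ and $C=B\times[-1,1]$, where $B$ is the closed unit ball of $\ell^2$. Let $m=2$, $M_1=N_C$, $A_2=0$, $M_2=N_{B\times\{0\}}$ and $S_j=I$. Consider any method, possibly randomized, that uses $N\ge1$ noisy values of $A_1$ and returns $\hat x\in C$. There are a $\frac12$-inverse-strongly monotone $A_1$ with $\Omega\neq\emptyset$, and an unbiased oracle for $A_1$ with second moment at most $2$, such that*
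$$\mathbb P\Big(\max\{\varrho_1(\hat x),\varrho_2(\hat x)\}>\tfrac18(4N)^{-1/4}\Big)\ge\tfrac12.$$

*Proof* Put $\varepsilon=(4N)^{-1/4}<1$ and let $\psi$ be the projection of $\mathbb R$ onto $[0,\varepsilon]$. For an index $i$, to be chosen later, define
$$A_1(w,t)=\psi\big(t+\varepsilon(1-w_i)\big)\,(-\varepsilon\mathbf e_i,1).$$
Since $\psi$ is firmly nonexpansive and $\|(-\varepsilon\mathbf e_i,1)\|^2\le2$, this mapping is $\frac12$-inverse-strongly monotone. Also $(\mathbf e_i,0)\in\Omega$.

At a point where the scalar factor equals $c\in[0,\varepsilon]$, the oracle returns $(-\varepsilon^{-3}c\chi\mathbf e_i,\chi')$. Here $\chi$ and $\chi'$ are fresh independent Bernoulli variables with means $\varepsilon^4$ and $c$. This answer is unbiased, and its second moment is $\varepsilon^{-2}c^2+c\le2$.

Suppose that both residuals at $x=(w,t)\in C$ are at most $\varepsilon/8$. We claim that $w_i\ge\frac12$. Let $(w',t')=J_1^{A_1+M_1}x$. We have $|t|=\varrho_2(x)\le\varepsilon/8$, and hence $|t'|\le\varepsilon/4<1$. Vectors in $N_C(w',t')$ therefore have last coordinate zero, so
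$$\psi\big(t'+\varepsilon(1-w_i')\big)=t-t'\le\varepsilon/8.$$
It follows that $t'+\varepsilon(1-w_i')\le\varepsilon/8$. Thus $w_i'\ge\frac58$ and $w_i\ge\frac12$, as claimed.

Now choose $i$ uniformly from $\{1,\dots,16\cdot2^N\}$, and condition on the internal randomness of the method. The probability that some $\chi$ equals $1$ is at most $N\varepsilon^4=\frac14$. If none does, every answer is $(0,0)$ or $(0,1)$. The output then belongs to a set of at most $2^N$ points that does not depend on $i$. Each $w\in B$ has at most four coordinates that are at least $\frac12$, so this set contains a point with $w_i\ge\frac12$ with probability at most $\frac14$.

Hence both residuals are at most $\varepsilon/8$ with probability at most $\frac12$. This is an average over $i$, so the same bound holds for some fixed $i$. □

## 3 Applications

In this section $u,x_1\in C$, and $\alpha_n,\gamma_n>0$ and $\beta_n\ge0$ have sum $1$. In Theorems 3.1 and 3.2 we assume
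$$\sum\alpha_n=\infty,\qquad\alpha_n/\gamma_n\to0,\qquad\gamma_n^2/\alpha_n\to0.\tag{3.1}$$

For a set-valued operator $A$, let $VI(C,A)$ be the set of $x\in C$ for which some $a\in Ax$ satisfies $\langle a,y-x\rangle\ge0$ for all $y\in C$. Thus $VI(C,A)=(A+N_C)^{-1}(0)$.

**Theorem 3.1** *Let $A_1,\dots,A_m$ be maximal monotone with $C\subset\operatorname{int}\operatorname{Dom}A_j$, and let $\Omega=\bigcap_jVI(C,A_j)\ne\emptyset$. Put $y_j^1=x_1$ and $y_0^{n+1}=x_n$. With arbitrary $a_j^n\in A_jy_j^n$, define*
$$\begin{cases}y_j^{n+1}=P_C\Big(\dfrac1{1+\gamma_n}\Big(y_j^n+\gamma_ny_{j-1}^{n+1}-\dfrac{\gamma_na_j^n}{\max\{1,\|a_j^n\|\}}\Big)\Big),\quad j=1,\dots,m,\\[8pt] x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_ny_m^{n+1}.\end{cases}$$
*If* (3.1) *holds, then $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof* The pairs $(A_j,N_C)$ are admissible by Lemma 1.2. Apply Theorem 2.1 with $\Lambda=\{1,\dots,m\}$, $S_j=I$ and $f\equiv u$. □

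This also gives an explicit method for equilibrium problems. Suppose that $F$ satisfies (A1)–(A4) on $H\times H$. Each $F(x,\cdot)$ is then continuous, so $Ax=\partial F(x,\cdot)(x)$ is nonempty for every $x$. By Lemma 1.1, applied on $H$, the operator $A$ is maximal monotone. A point $x\in C$ solves the equilibrium problem on $C$ exactly when it minimizes $F(x,\cdot)$ over $C$, that is, when $x\in VI(C,A)$. One subgradient and one projection therefore replace the regularized equilibrium subproblem of [1].

Next we treat pseudo-contractions that need be neither strict nor Lipschitz.

**Theorem 3.2** *Let $T_1,T_2,\dots:C\to C$ be continuous pseudo-contractions with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Assume that each $T_i$ is bounded on bounded sets, or that $C=H$. Put $y_i^i=x_1$ and $U_{n+1}^n=x_n$. For $i=n,\dots,1$, let $h_i^n=\gamma_n/\max\{1,\|y_i^n-T_iy_i^n\|\}$ and*
$$y_i^{n+1}=\frac{(1-h_i^n)y_i^n+h_i^nT_iy_i^n+\gamma_nU_{i+1}^n}{1+\gamma_n},\qquad U_i^n=\frac{y_i^{n+1}+x_n}2.$$
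*Let $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nU_1^n$. If* (3.1) *holds, then $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof* Apply Theorem 2.1 with $m=1$, $A_1=0$, $M_1=N_C$, $S_{i+1}=T_i$, $\Lambda=\{2,3,\dots\}$, $\sigma_j=\frac12$, $d_n=n+1$ and $f\equiv u$. The argument of $P_C$ in (2.2) is a convex combination of points of $C$, so the projection can be omitted. □

Finally, we return to the problem of [1] and allow every forward value to be noisy.

**Theorem 3.3** *Let $H$ be separable and let $F$ satisfy* (A1)–(A4). *Let $A_1,A_2,A_3:C\to H$ be monotone and Lipschitz, let $M_2,M_3$ be maximal monotone with domains in $C$, and let $S_4,S_5,\dots:C\to C$ be nonexpansive. Assume that*
$$\Omega=EP(F,A_1)\cap(A_2+M_2)^{-1}(0)\cap(A_3+M_3)^{-1}(0)\cap\bigcap_{j\ge4}F(S_j)\ne\emptyset.$$
*Run* (2.2)–(2.3) *with $m=3$, $M_1=M_F$, $\Lambda=\mathbb N$, $\sigma_j=\frac12$, $\nu_j^n=1+\|y_j^n\|$ and $f\equiv u$. Let the noise be adapted as in Section 2, with conditional mean zero and uniformly bounded conditional variance. If $\sum\alpha_n=\infty$, $\alpha_n/\gamma_n\to0$ and $\sum\gamma_n^2<\infty$, then $\{x_n\}$ converges strongly to $P_\Omega u$ almost surely.*

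*Proof* The pairs are admissible by Lemmas 1.1 and 1.2. The mappings $A_1,A_2,A_3$ grow at most linearly, and $\|y-S_jy\|\le2\|y-P_\Omega u\|$ for all $j\ge4$. Hence (2.4) holds with one constant $G$ and $\phi_j(t)=1+t$, and Theorem 2.1 applies. □

## References

1. Sun, L: Hybrid methods for common solutions in Hilbert spaces with applications. J. Inequal. Appl. (2014)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwan. J. Math. **5**, 387-404 (2001)
4. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
5. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
6. Sulaver, E: Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. arXiv:2612.42517
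7. Tseng, P: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431-446 (2000)
8. Malitsky, Y, Tam, MK: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451-1472 (2020)
9. Censor, Y, Gibali, A, Reich, S, Sabach, S: Common solutions to variational inequalities. Set-Valued Var. Anal. **20**, 229-247 (2012)
10. Zegeye, H, Shahzad, N: An algorithm for a common fixed point of a family of pseudocontractive mappings. Fixed Point Theory Appl. **2013**, 234 (2013)
11. Díaz Millán, R: A variant of forward-backward splitting method for the systems of inclusion problems. arXiv:1503.03142
12. Uba, MO: A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints. arXiv:2606.00575
13. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114-126 (1974)
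14. Johnstone, PR, Eckstein, J: Single-forward-step projective splitting: exploiting cocoercivity. Comput. Optim. Appl. **78**, 125-166 (2021)
15. Alber, YI, Iusem, AN, Solodov, MV: On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. Math. Program. **81**, 23-35 (1998)
16. Davis, D, Drusvyatskiy, D: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207-239 (2019)
17. Arjevani, Y, Carmon, Y, Duchi, JC, Foster, DJ, Srebro, N, Woodworth, B: Lower bounds for non-convex stochastic optimization. Math. Program. **199**, 165-214 (2023)
18. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
19. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**, 27-41 (2010)
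20. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75-88 (1970)
21. Rockafellar, RT: Local boundedness of nonlinear, monotone operators. Mich. Math. J. **16**, 397-407 (1969)
22. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
23. Davis, D, Drusvyatskiy, D: Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556
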